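# Minimax regret of dimension-reduced individualized treatment regimes in observational studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Son, Lila and Chan (2026) showed that an individualized treatment regime can be learned consistently when the treatment effect depends on $u$ linear combinations of $p$ covariates, while confounding involves all of them. We study how fast it can be learned. The covariate distribution is arbitrary, the link function has smoothness $\gamma$, and the margin exponent is $\alpha$. We construct a rule that requires no knowledge of the subspace, of $u$ or of $\alpha$, and bound its regret at every level of Hölder smoothness of the propensity score and the main effect. The randomized-trial rate $n^{-(1+\alpha)/(\alpha+2+u/\gamma)}$ is attainable if and only if these two smoothness indices sum to at least $p\gamma/(2\gamma+u)$. Below this threshold we obtain the minimax exponent, except in one region of rough links. For main effects in a reproducing kernel Hilbert space, we determine the minimax regret for every $p$, including $p\gg n$, up to a factor $\log^2(np)$. A modification of the rule keeps the Hölder rate and is strongly universally consistent.

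## 1. Introduction

An individualized treatment regime (ITR) chooses a treatment for each patient from that patient's covariates. Its regret is the expected outcome lost relative to the Bayes rule. ITRs are usually learned by taking the sign of an estimated conditional average treatment effect (CATE), as in Qian and Murphy (2011), or by weighted classification, as in Zhao et al. (2012). Both routes become difficult when there are many covariates.

Son, Lila and Chan (2026) assume that the CATE depends on $X\in\mathbb R^p$ only through a $u$-dimensional projection, while treatment assignment and the main effect may depend on all of $X$. They combine kernel covariate balancing (Wong and Chan, 2018), gradient kernel dimension reduction and outcome-weighted learning. Their main result is that the regret tends to zero in probability for fixed $p$. It requires a continuous covariate density and propensity score, a CATE in a reproducing kernel Hilbert space (RKHS), range conditions on a covariance operator, and distinct eigenvalues. It gives no rate, so it does not say when the reduction from $p$ to $u$ helps.

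Some rates are known when no confounding has to be estimated. For classification with a density that need not be bounded below, Audibert and Tsybakov (2007) found the minimax rate $n^{-(1+\alpha)/(\alpha+2+p/\gamma)}$. For outcome-weighted learning with neural networks, Wang (2026) obtained $n^{-1/(u+5)}$ when the target decision function is a Lipschitz function of an unknown $u$-dimensional projection.

Under confounding, the closest results concern estimation of the CATE. Gao and Han (2020), Kennedy et al. (2024) and Liu and Neykov (2026) study Hölder models without dimension reduction. Hou and Li (2026) determine the pointwise minimax exponent when the covariate density is unknown but bounded above and below. Kim (2026) obtains oracle rates for RKHS outcome models, including CATEs that depend on a known low-dimensional representation. These results do not give the regret rate in our model. Pointwise bounds need a lower bound on the density, and the usual conversion from $L^2$ error to regret loses a power of $n$ whenever $\alpha>0$.

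We prove four results.

1. An upper bound on the regret for every covariate distribution and all Hölder indices, with no logarithmic factor (Theorem 2).
2. Lower bounds that locate the exact smoothness at which $p$ drops out of the rate, and that match the upper exponent outside one explicit region (Theorem 3 and Corollary 1).
3. The minimax regret, up to logarithms, in every dimension $p$ when the main effect lies in an RKHS and the unknown propensity score satisfies only overlap (Theorem 4).
4. Almost sure convergence to the Bayes risk with none of the regularity conditions listed above (Proposition 1).

Our procedure differs from that of Son, Lila and Chan. It computes balancing weights separately in many subgroups, and looks for a function of few indices whose weighted residual contrast is small in each. Such subgroup constraints are related to minimum distance estimation (Yatracos, 1985) and multicalibration (Hébert-Johnson et al., 2018; Kern et al., 2024). Balancing within subgroups appears in Ben-Michael et al. (2020). Our Hölder weights use the two-scale contrasts of Aronow and Lopatto (2026), Dobriban et al. (2026) and Hou and Li (2026). We show that enough such contrasts exist under every covariate distribution. This is what allows their use inside subgroups of arbitrary shape.

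Section 2 states the model, Section 3 the procedure and Section 4 the results. Section 5 records what remains open. All proofs are in the Supplementary Material.

## 2. Preliminaries

We observe $n\ge3$ independent copies of $(X,A,Y)$. The covariate $X$ has an arbitrary law $P_X$ on the closed unit ball $\mathcal X\subset\mathbb R^p$. The treatment is $A\in\{-1,+1\}$, the potential outcomes $Y(\pm1)$ lie in $[-1,1]$, and $Y=Y(A)$. Write $\pi(a,x)=\Pr(A=a\mid X=x)$ and
$$
q(x)=\mathbb E[A\mid X=x],\qquad \mu(x)=\tfrac12\mathbb E[Y(+1)+Y(-1)\mid X=x],\qquad \tau(x)=\tfrac12\mathbb E[Y(+1)-Y(-1)\mid X=x].
$$
Thus $q=2\pi(+1,\cdot)-1$, the main effect is $\mu$, and the CATE is $2\tau$. The regret, or excess risk, of the rule $\operatorname{sign}\circ f$ is
$$
\mathcal R(f)-\mathcal R^*=2\,\mathbb E\big[|\tau(X)|\,\mathbf 1\{\operatorname{sign}f(X)\ne\operatorname{sign}\tau(X)\}\big].\tag{1}
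$$

For $\beta>0$ and $r=\lceil\beta\rceil-1$, the Hölder norm $\|F\|_\beta$ is the largest of the supremum norms of the partial derivatives of order at most $r$ and the $(\beta-r)$-Hölder constants of those of order $r$. We let $\|F\|_0$ be the supremum norm. For a function on $\mathcal X$, a Hölder bound refers to some extension to $\mathbb R^p$. The Euclidean norm is $|\cdot|$.

Fix $L\ge1$, $\eta\in(0,1/2)$, $\gamma>0$, $\alpha\ge0$ and $1\le u\le p$.

**Assumption 1** (No unmeasured confounding). $\{Y(+1),Y(-1)\}$ is independent of $A$ given $X$. Hence $\mathbb E[Y\mid X,A]=\mu(X)+A\tau(X)$.

**Assumption 2** (Overlap). $\eta\le\pi(+1,x)\le1-\eta$ for all $x$.

**Assumption 3** (Dimension reduction). $\tau$ belongs to
$$
\mathcal F_u=\{x\mapsto g(B^\top x):\ B\in\mathbb R^{p\times u},\ B^\top B=I_u,\ \|g\|_\gamma\le L\}.
$$

**Assumption 4** (Margin). $P_X(0<|\tau|\le t)\le Lt^\alpha$ for all $t>0$.

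The classes $\mathcal F_u$ increase with $u$, and Assumption 4 is vacuous when $\alpha=0$. We consider two alternative conditions on the confounding.

**Assumption 5H** (Hölder confounding). $\|q\|_{\beta_1}\le L$ and $\|\mu\|_{\beta_2}\le L$, where $\beta_1,\beta_2\ge0$ are not both zero.

**Assumption 5K** (RKHS main effect). $\|\mu\|_{\mathcal H}\le L$, where $\mathcal H$ is the separable RKHS of a known measurable kernel $K_X$ with $K_X(x,x)\le1$.

Let $\mathcal P_H$ and $\mathcal P_K$ be the sets of laws satisfying Assumptions 1–4 together with 5H and 5K, respectively. The minimax regret over a set $\mathcal P$ is
$$
\mathfrak M_n(\mathcal P)=\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\{\mathcal R(\hat f)-\mathcal R^*\}.
$$
Throughout,
$$
\gamma_1=\gamma\wedge1,\qquad D=2+\frac u\gamma,\qquad s=\beta_1+\beta_2,\qquad b=(\beta_1\wedge1)+(\beta_2\wedge1),\qquad \rho=\max\Big\{D,\frac{p+bD}{s+b}\Big\}.
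$$
Constants $c,C$ depend only on $u,\gamma,\alpha,L,\eta$ under Assumption 5K. Under Assumption 5H they may also depend on $p,\beta_1,\beta_2$.

## 3. Method

### 3.1 Balancing weights within a subgroup

Given an accuracy $\epsilon\in(0,1]$ and a confidence parameter $H\ge1$, put $M=H/\epsilon^2$. We specify a sample size $N=N(\epsilon,H)$ and signed weights $v_1,\dots,v_N$ computed from $N$ pairs $(X_i,A_i)$.

**Kernel weights.** Under Assumption 5K, take $N=\lceil7(L+2)^2M/\eta^2\rceil$ and let $v$ minimize
$$
\Big\|\sum_iv_iK_X(X_i,\cdot)\Big\|_{\mathcal H}^2+H\sum_iv_i^2\qquad\text{subject to}\quad v_iA_i\ge0,\quad\sum_iv_iA_i=1.\tag{2}
$$
This is kernel balancing between the two arms, in the style of Kallus (2020).

**Hölder weights.** Under Assumption 5H, take
$$
N=\Big\lceil C_3\max\big\{M,\ (M^b\epsilon^{-p})^{1/(s+b)}\big\}\Big\rceil,\qquad t=(C_2M/N)^{1/p},\tag{3}
$$
with constants $C_2\le C_3$ fixed in Section S1. Let $\phi(z)\in\mathbb R^J$ list the monomials in $z\in\mathbb R^p$ of degree at most $\lceil\beta_1\vee\beta_2\rceil$, and put $k=4J+2$.

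Divide $[-1,1]^p$ into $\lfloor(N/2k)^{1/p}\rfloor^p$ equal cubes. In each cube, group the observations in index order into blocks of size $k$, discarding the remainder. For a block, let $z_1,\dots,z_k$ be its covariates after rescaling the cube to $[0,1]^p$. Put
$$
\Phi=(\phi(z_3),\dots,\phi(z_k)),\qquad \tilde w=\Phi^+\{\phi(z_1)-\phi(z_2)\},
$$
where $\Phi^+$ is the Moore–Penrose inverse. Retain the block if
$$
|z_1-z_2|\le t,\qquad|\tilde w|\le t,\qquad\Phi\tilde w=\phi(z_1)-\phi(z_2).\tag{4}
$$
The contrast $w=(1,-1,-\tilde w)$ of a retained block annihilates every monomial in $\phi$. Let $U_j$ be the sum of $w_iA_i$ over retained block $j$. An observation $i$ in that block receives the weight
$$
v_i=\frac{U_jw_i}{\sum_{j'}U_{j'}^2}.
$$
All other weights are zero, and $v=0$ if the denominator vanishes.

Put $C_1=1$ for the kernel weights and $C_1=(2+\sqrt k)^2/(2\eta)$ for the Hölder weights.

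### 3.2 Construction of the subgroups

Let $\mathcal E=\{1,\frac12,\frac14,\dots\}\cap[n^{-1/2},1]$ and $\Lambda=\lceil5C_1+L+3\rceil$. For each $u'\le p$ and $\epsilon\in\mathcal E$, let $\mathcal G_{u',\epsilon}$ be the finite, nonrandom approximation of $\mathcal F_{u'}$ given by Lemma 2 below. The family $\mathcal S_{u',\epsilon}$ consists of the sets
$$
\{x:|f_1(x)-f_2(x)-l\epsilon|\le3\epsilon\},\qquad f_1,f_2\in\mathcal G_{u',\epsilon},\quad l\in\mathbb Z,\quad|l|\le2\Lambda.
$$
Put $H_{u',\epsilon}=\log(pn^2|\mathcal S_{u',\epsilon}|)$ and $N_{u',\epsilon}=N(\epsilon,H_{u',\epsilon})$.

### 3.3 Estimation of optimal ITRs

Consider every $u'$, $\epsilon$ and $S\in\mathcal S_{u',\epsilon}$ such that $S$ contains at least $N_{u',\epsilon}$ observations. Compute the weights for $(\epsilon,H_{u',\epsilon})$ from the first $N_{u',\epsilon}$ of them, and impose the constraint
$$
\Big|\sum_iv_i\{Y_i-A_if(X_i)\}\Big|\le\epsilon.\tag{5}
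$$
Let $\hat u$ be the least dimension for which some $f\in\mathcal F_{\hat u}$ satisfies all these constraints, and let $\hat\tau$ be such a function. If none exists, put $\hat\tau=0$. A measurable choice is possible because the classes are compact in $C(\mathcal X)$ and the constraints are closed. The estimated ITR is $\operatorname{sign}\circ\hat\tau$. It uses neither $u$, nor $\alpha$, nor $P_X$.

Under Assumption 5H we also define a safeguarded version. Partition $\mathbb R^p$ into dyadic cubes whose side $h_n$ is the largest power of two not exceeding $1/\log n$. Call a cube *heavy* if it contains at least $\sqrt n$ observations. On a heavy cube, let $\tilde\tau$ be half the difference between the mean outcomes of the two arms, or zero if an arm is empty. On such a cube, let $\hat\tau^\dagger(x)$ be the point nearest to $\hat\tau(x)$ in the interval $\tilde\tau\pm1/\log\log n$. Elsewhere put $\hat\tau^\dagger=\hat\tau$.

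## 4. Theoretical guarantees

The first lemma shows that the weights remove confounding whatever the covariate distribution. It can therefore be applied conditionally on any subgroup.

**Lemma 1.** *Suppose Assumptions 1, 2 and either 5H or 5K hold. For $N(\epsilon,H)$ independent observations, with probability at least $1-4e^{-H}$,*
$$
\sum_iv_iA_i=1,\qquad\sum_i|v_i|\le C_1,\qquad\Big|\sum_iv_i\{Y_i-A_i\tau(X_i)\}\Big|\le\epsilon.\tag{6}
$$

The second lemma bounds the cost of not knowing the subspace.

**Lemma 2.** *For $\epsilon\in\mathcal E$ there is a finite set $\mathcal G_{u,\epsilon}$ of Borel functions with*
$$
\log|\mathcal G_{u,\epsilon}|\le C(u,\gamma,L)\big\{\epsilon^{-u/\gamma}+\min(p,\epsilon^{-2/\gamma_1})\log^2(np)\big\}
$$
*and the following property. For every $f\in\mathcal F_u$ and every probability measure $Q$ on $\mathcal X$, some $f_1\in\mathcal G_{u,\epsilon}$ satisfies $Q(|f-f_1|>\epsilon)<1/(2n)$.*

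Together they control, at all scales simultaneously, the fraction of patients for whom $\hat\tau$ makes an error of a given size.

**Theorem 1.** *Suppose Assumptions 1–3 and either 5H or 5K hold. With probability at least $1-5/n$, we have $\hat u\le u$ and*
$$
P_X\{\Lambda\epsilon\le|\hat\tau-\tau|\le2\Lambda\epsilon\}\le(4\Lambda+6)\frac{N_{u,\epsilon}}n\qquad\text{for all }\epsilon\in\mathcal E.
$$

This yields our main upper bound.

**Theorem 2.** *For all values of the parameters,*
$$
\sup_{P\in\mathcal P_H}\mathbb E\{\mathcal R(\hat\tau)-\mathcal R^*\}\le Cn^{-(1+\alpha)/(\alpha+\rho)}.
$$

The next lower bounds hold even if the subspace is known.

**Theorem 3.** *Let $\rho_0=\max\{D,(D+p/s)/2\}$.*

*(i) For all large $n$, $\mathfrak M_n(\mathcal P_H)\ge cn^{-(1+\alpha)/(\alpha+\rho_0)}$.*

*(ii) If $\gamma\rho\ge p$, then $\mathfrak M_n(\mathcal P_H)\ge n^{-(1+\alpha)/(\alpha+\rho)-o(1)}$.*

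We have $\rho=\rho_0=D$ when $sD\ge p$, and $\rho_0>D$ otherwise. Also $\rho=\rho_0$ when $b=s$, and always $\rho>p/(s+b)$. This gives the following corollary.

**Corollary 1.** *The rate $n^{-(1+\alpha)/(\alpha+2+u/\gamma)}$ is attainable over $\mathcal P_H$ if and only if*
$$
\beta_1+\beta_2\ge\frac{p\gamma}{2\gamma+u}.\tag{7}
$$
*If (7) holds, or if $\beta_1,\beta_2\le1$, then $\mathfrak M_n(\mathcal P_H)\asymp n^{-(1+\alpha)/(\alpha+\rho)}$. If $\gamma\rho\ge p$, and in particular if $\gamma\ge s+b$, then $\mathfrak M_n(\mathcal P_H)=n^{-(1+\alpha)/(\alpha+\rho)+o(1)}$.*

**Remark 1.** For $u=p$, the number $1/\rho$ is the pointwise estimation exponent of Hou and Li (2026), and $1/\rho_0$ is that of Kennedy et al. (2024). An $L^2$ error of order $n^{-1/\rho}$, combined with the comparison inequality of Audibert and Tsybakov (2007), would give only the regret exponent $(1+\alpha)/(\rho+\alpha\rho/2)$. Since $\rho>2$, Theorem 2 is polynomially better for every $\alpha>0$.

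Son, Lila and Chan allow $p$ to grow only in their subspace step, and only with a known propensity score. The next theorem covers the regret for every $p$, with an unknown and possibly discontinuous propensity score.

**Theorem 4.** *Put*
$$
r_n=n^{-1/(\alpha+D)}+\min\big\{(p/n)^{1/(\alpha+2)},\ n^{-1/(\alpha+2+2/\gamma_1)}\big\}.
$$
*There are $c,C,n_0$, independent of $p$ and of the kernel, such that for all $p\ge u$ and $n\ge n_0$,*
$$
c\,r_n^{1+\alpha}\le\mathfrak M_n(\mathcal P_K)\le\sup_{P\in\mathcal P_K}\mathbb E\{\mathcal R(\hat\tau)-\mathcal R^*\}\le C\,r_n^{1+\alpha}\log^2(np).
$$
*If $p\log^2(np)\le n^{u/\{\gamma(\alpha+D)\}}$, the last bound improves to $Cn^{-(1+\alpha)/(\alpha+D)}$.*

For a Lipschitz link and no margin condition, the regret is thus $O\{n^{-1/\max(u+2,4)}\log^2(np)\}$ in every dimension. The lower bound uses only randomized trials with $\mu=0$.

Finally, the safeguard gives consistency when the structural assumptions fail.

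**Proposition 1.** *Let $p$ be fixed. The bound of Theorem 2 also holds for $\hat\tau^\dagger$. Moreover, $\mathcal R(\hat\tau^\dagger)\to\mathcal R^*$ almost surely under every law satisfying Assumption 1 and $0<\pi(+1,X)<1$ almost surely.*

## 5. Conclusion

Dimension reduction replaces $p$ by $u$ in the regret rate exactly when (7) holds. For rougher confounding, the ambient dimension remains in the rate even if the subspace is known.

The minimax exponent is not determined when $\beta_1\vee\beta_2>1$, condition (7) fails and $\gamma\rho<p$ all hold. There we prove only that it lies between $(1+\alpha)/(\alpha+\rho)$ and $(1+\alpha)/(\alpha+\rho_0)$. The procedure uses the smoothness indices, $L$ and $\eta$. It also examines exponentially many subgroups, and we do not know whether a polynomial-time method attains the same rates.

# Supplementary Material

## S1. Proof of Lemma 1

### S1.1 Kernel weights

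The constraints in (2) give the first two claims of (6). Write $\pi_i=\pi(A_i,X_i)$. The vector with entries $A_i\pi_i^{-1}/\sum_j\pi_j^{-1}$ is feasible, and $\sum_j\pi_j^{-1}\ge N$.

The elements $A_iK_X(X_i,\cdot)/\pi_i$ of $\mathcal H$ are independent, centered and of norm at most $1/\eta$. By McDiarmid's inequality, their sum has norm at most $\sqrt N(1+\sqrt{2H})/\eta$ with probability at least $1-e^{-H}$. On this event the minimum in (2) is at most $V=7H/(N\eta^2)$, and hence $|\sum_iv_i\mu(X_i)|\le L\sqrt V$.

Given all $(X_i,A_i)$, Hoeffding's inequality gives
$$
\Big|\sum_iv_i\{Y_i-\mu(X_i)-A_i\tau(X_i)\}\Big|\le\sqrt{2H}\,|v|
$$
with probability at least $1-2e^{-H}$. The right side is at most $\sqrt{2V}$ on the first event. Finally, $(L+\sqrt2)\sqrt V\le\epsilon$. ∎

### S1.2 Hölder weights

We use the following fact (Zhang and Kileel, 2023, Theorem 2.6 and Lemma 2.15). If $\Psi:\mathbb R^p\to\mathbb R^{p'}$ is polynomial of degree at most $r$, the part of its image in the ball of radius $R$ about the origin can be covered by $Ct^{-p}$ balls of radius $t\le1$. Here $C$ depends only on $p,p',r,R$, and not on the coefficients of $\Psi$.

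**Step 1: many blocks are retained.** Take $C_3\ge2k$. The cubes then have side $h\le CN^{-1/p}$. At most $N/2$ observations are discarded, so there are at least $N/(2k)$ blocks. Condition on the cube containing each observation. The blocks are then independent, and the points within a block are i.i.d. Put
$$
E=\{z\in[0,1]^p:\ \phi(z)\in\operatorname{range}\Phi,\ |\Phi^+\phi(z)|\le1\}.
$$

We claim that $\Pr(z_1\in E)\ge1/2$. Let $\Pi$ be the orthogonal projection onto the row space of the matrix with columns $\phi(z_i)$, $i\ne2$. Then $\phi(z_i)=\sum_j\Pi_{ji}\phi(z_j)$ and $\sum_j\Pi_{ji}^2=\Pi_{ii}$. If $\Pi_{ii}\le1/2$, it follows that $\phi(z_i)$ is a combination of the other columns whose coefficient vector has squared norm $\Pi_{ii}/(1-\Pi_{ii})\le1$. Since $\operatorname{tr}\Pi\le J$, at most $2J$ of the $4J+1$ indices have $\Pi_{ii}>1/2$. Exchangeability proves the claim.

Given $\Phi$, the polynomial map $\Psi(z)=(z,\Phi^+\phi(z))$ sends $E$ into the ball of radius $\sqrt{p+1}$. So $E$ splits into at most $Ct^{-p}$ Borel pieces whose images have diameter at most $t$. If $z_1$ and $z_2$ lie in the same piece, then (4) holds. By the Cauchy–Schwarz and Jensen inequalities, this has probability at least
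$$
C^{-1}t^p\,\mathbb E\{\Pr(z_1\in E\mid\Phi)^2\}\ge ct^p.
$$
Since $Nt^p=C_2M\ge C_2H$, Chernoff's inequality shows that the number $G$ of retained blocks is at least $cC_2M$ with probability at least $1-e^{-H}$, provided $C_2$ is large.

**Step 2: bias of a retained block.** Let $\beta\in\{\beta_1,\beta_2\}$ and $\|F\|_\beta\le L$. We claim that
$$
\Big|\sum_iw_iF(X_i)\Big|\le Ch^\beta t^{\beta\wedge1}.\tag{S1}
$$
For $\beta=0$ this follows from $\sum_i|w_i|\le2+\sqrt k$. For $\beta>0$, subtract the Taylor polynomial of $F$ at the first point of the block, which $w$ annihilates. The remainder is zero at the first point, $O((th)^\beta)$ at the second and $O(h^\beta)$ at the others. Since $|\tilde w|\le t$, (S1) follows.

**Step 3: concentration.** Condition on all covariates, with $G\ge cC_2M$. For retained block $j$, let $V_j=\sum_iw_i\{Y_i-A_i\tau(X_i)\}$. The pairs $(U_j,V_j)$ are independent and bounded. Because $\operatorname{Var}(A_i\mid X_i)\ge2\eta$ and $w$ has two entries of modulus one, $\mathbb EU_j^2\ge4\eta$. By Assumption 1 and (S1),
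$$
|\mathbb E\,U_jV_j|=\Big|\sum_iw_iq(X_i)\Big|\,\Big|\sum_iw_i\mu(X_i)\Big|\le Ct^bh^s.
$$
For large $C_2$, Hoeffding's inequality gives, with probability at least $1-3e^{-H}$,
$$
\sum_jU_j^2\ge2\eta G,\qquad\frac1G\Big|\sum_jU_jV_j\Big|\le Ct^bh^s+C\sqrt{H/G}.
$$
The first inequality gives the first two claims of (6). By (3), the quantity in the third claim is
$$
\frac{|\sum_jU_jV_j|}{\sum_jU_j^2}\le C\big\{C_2^{b/p}C_3^{-(s+b)/p}+C_2^{-1/2}\big\}\epsilon.
$$
This is at most $\epsilon$ if we choose first $C_2$ and then $C_3$ large enough. ∎

## S2. Proof of Lemma 2

On $[-2,2]^u$, the ball $\{\|g\|_\gamma\le L\}$ has an $\epsilon/2$-net in supremum norm whose log-cardinality is at most $C\epsilon^{-u/\gamma}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Extend its elements by zero.

Changing each argument of $g$ by at most $\delta=c\epsilon^{1/\gamma_1}\le1$ changes $g$ by at most $\epsilon/2$. It therefore suffices to find one finite family that approximates every map $x\mapsto\vartheta^\top x$ with $|\vartheta|=1$ within $\delta$, outside a set of $Q$-measure less than $1/(2nu)$. We then compose the net with $u$-tuples from this family.

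A $\delta$-net of the sphere gives such a family, of size at most $(3/\delta)^p$.

A second family comes from $\ell_2$-sampling (Clarkson et al., 2012). Round the coordinates of $\vartheta$ toward zero to multiples of $\delta/(2\sqrt p)$. The result $\vartheta'$ satisfies $|\vartheta'|\le1$ and $|\vartheta-\vartheta'|\le\delta/2$. Let the random function $\ell$ be $x\mapsto x_i/\vartheta_i'$ with probability $(\vartheta_i')^2$, and zero with the remaining probability. Then $\mathbb E\ell(x)=\vartheta'^\top x$ and $\mathbb E\ell(x)^2\le1$ on $\mathcal X$.

An average of $\lceil16/\delta^2\rceil$ independent copies of $\ell(x)$ is within $\delta/2$ of $\vartheta'^\top x$ with probability at least $3/4$. The median of $C\log n$ such averages fails with probability less than $1/(2nu)$. By Fubini's theorem, some realization has the required property for $Q$. As $\vartheta$ varies, $\ell$ ranges over at most $1+4p^{3/2}/\delta$ functions. So the family of all these medians has log-cardinality at most $C\delta^{-2}\log n\,\log(2p/\delta)$.

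Since $\log(1/\delta)\le C\log n$, the smaller of the two families gives the lemma. ∎

## S3. Proof of Theorem 1

Fix $u'$, $\epsilon$ and $S\in\mathcal S_{u',\epsilon}$, and abbreviate $N=N_{u',\epsilon}$ and $H=H_{u',\epsilon}$. If $P_X(S)\ge2N/n$, then $S$ contains fewer than $N$ observations with probability at most $e^{-N/4}\le e^{-H}$.

Given which observations fall in $S$, they are i.i.d. from a law with the same $q,\mu,\tau$. By Lemma 1, the probability that $S$ contains at least $N$ observations and (6) fails is at most $4e^{-H}$. A union bound over $(u',\epsilon,S)$ excludes both kinds of failure with probability at least $1-5/n$. We work on this event.

The function $\tau$ then satisfies every constraint (5). Hence $\hat u\le u$ and $\hat\tau\in\mathcal F_u$. Put $\Delta=\hat\tau-\tau$ and fix $\epsilon\in\mathcal E$.

Apply Lemma 2 to $\hat\tau$ and $\tau$, with $Q$ the average of $P_X$ and the empirical covariate distribution. We obtain $f_1,f_2\in\mathcal G_{u,\epsilon}$ with $|f_1-f_2-\Delta|\le2\epsilon$ outside a set of $P_X$-measure at most $2/n$. This exceptional set contains no sample point, since each sample point has $Q$-mass at least $1/(2n)$.

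For $\Lambda\le|l|\le2\Lambda$, let $S_l=\{|f_1-f_2-l\epsilon|\le3\epsilon\}$. At the sample points in $S_l$ we have $|\Delta-l\epsilon|\le5\epsilon$. If there were at least $N_{u,\epsilon}$ of them, (5) and (6) would give
$$
2\epsilon\ge\Big|\sum_iv_iA_i\Delta(X_i)\Big|\ge(\Lambda-5C_1)\epsilon>2\epsilon,
$$
a contradiction. Hence $P_X(S_l)<2N_{u,\epsilon}/n$. Up to the exceptional set, these $2(\Lambda+1)$ sets cover $\{\Lambda\epsilon\le|\Delta|\le2\Lambda\epsilon\}$. ∎

## S4. Proof of Theorem 2

A wrong sign at $x$ implies $|\tau(x)|\le|\Delta(x)|$. Also $|\Delta|\le L+1\le2\Lambda$. On the event of Theorem 1, (1) and Assumption 4 therefore give, for every $\epsilon_0\in\mathcal E$,
$$
\mathcal R(\hat\tau)-\mathcal R^*\le2\int|\tau|\,\mathbf 1\{|\tau|\le|\Delta|\}\,dP_X\le C\epsilon_0^{1+\alpha}+\frac Cn\sum_{\epsilon\in\mathcal E,\ \epsilon\ge\epsilon_0}\epsilon N_{u,\epsilon}.\tag{S2}
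$$

For fixed $p$, Lemma 2 gives $H_{u,\epsilon}\le C(\epsilon^{-u/\gamma}+\log^2n)$. By (3),
$$
N_{u,\epsilon}\le C\epsilon^{-\rho}(1+\epsilon^{u/\gamma}\log^2n).
$$
Since $\rho-u/\gamma\ge2$, the sum in (S2) is bounded by two geometric series, and is at most $C\epsilon_0^{1-\rho}(1+\epsilon_0^{u/\gamma}\log^2n)$. With $\epsilon_0\asymp n^{-1/(\alpha+\rho)}$, the right side of (S2) is at most $C\epsilon_0^{1+\alpha}$. The complementary event contributes at most $10/n$, which is of smaller order. ∎

## S5. Proof of Theorem 3

### S5.1 Reduction to one cell

We use Assouad's method with mixtures over the nuisance functions, following Audibert and Tsybakov (2007) and Robins et al. (2009).

A *cell* is a point or a cube in $\mathcal X\setminus\{0\}$, equipped with its uniform probability measure. Take $K$ groups of $R$ cells, all disjoint and congruent. For $\epsilon\in(0,1/2]$ put $\lambda=n\epsilon^\alpha/(KR)$.

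A cell parameter is a triple $\theta=(f,q,\mu)$ of functions on the cell, where $1/2\le f\le3/2$ now denotes a covariate intensity. For $\sigma=\pm1$ and a configuration $\omega=((z_i,a_i,y_i))_{i\le j}$ with $a_i,y_i\in\{-1,1\}$, put
$$
F_\sigma(\theta;\omega)=\prod_{i\le j}f(z_i)\{1+a_iq(z_i)\}\big[1+y_i\{\mu(z_i)+a_i\sigma\epsilon\}\big].
$$
Let $\Gamma$ be the measure that, on configurations of $j\ge0$ points, equals $\lambda^j/j!$ times the uniform probability. Then $e^{-\lambda\int f}F_\sigma(\theta;\cdot)$ is the $\Gamma$-density of a Poisson sample from the cell with $\tau=\sigma\epsilon$. Let $Q_\sigma$ be its mixture under a prior $\nu_\sigma$ on $\theta$, and put $d_H^2=\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2$.

**Lemma S1.** *Give each group a sign $\sigma$, and each of its cells a parameter from the support of $\nu_\sigma$. Suppose that for all such choices, $q,\mu,\tau$ extend to functions that vanish at the origin and satisfy Assumptions 2, 3 and 5H (respectively 5K). If $Rd_H^2\le1/4$, then the minimax regret over $\mathcal P_H$ (respectively $\mathcal P_K$) is at least $\epsilon^{1+\alpha}/22-2e^{-n}$.*

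*Proof.* Draw independent uniform signs, and then independent cell parameters. Observe the Poisson samples from all cells, together with one of intensity $4n$ at the origin. The total intensity lies in $[4n,11n/2]$. Normalizing it gives a law $P$ with $P_X(\tau\ne0)\le\epsilon^\alpha$ and $|\tau(X)|\in\{0,\epsilon\}$, so Assumption 4 holds.

With probability at least $1-e^{-n}$ there are at least $n$ points, and $n$ of them chosen at random are i.i.d. from $P$. Since the regret is at most 2, it suffices to prove the bound $\epsilon^{1+\alpha}/22$ in the Poisson experiment.

Only a group's own data carry information on its sign, and the two possible laws of those data are within total variation distance $(Rd_H^2)^{1/2}\le1/2$. Every rule therefore errs at each point of each cell with probability at least $1/4$. On a cell, $P_X$ dominates $\epsilon^\alpha/(11KR)$ times the uniform measure. Now apply (1). ∎

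### S5.2 Randomized treatment

Let $h_*$ be the largest power of two with $[0,h_*]^p\subset\mathcal X$. The *core* of a cube is the concentric cube of half its side. A *cutoff* for a cube is a rescaling of a fixed smooth $[0,1]$-valued function that equals one on the core and is supported in the interior.

Let $B$ select the first $u$ coordinates. Tile $[0,h_*]^u$ by dyadic cubes of side $h_0\asymp\epsilon^{1/\gamma}$. If the implied constant is large, any sum $g$ of their cutoffs with coefficients $\pm\epsilon$ satisfies $\|g\|_\gamma\le L$ and $g(0)=0$. These are the links used throughout Section S5.

Take as cells the centers of the $K\asymp\epsilon^{-u/\gamma}$ cubes, with the remaining coordinates zero. Let $R=1$ and $\theta=(1,0,0)$. Then
$$
d_H^2\le\lambda(\sqrt{1+\epsilon}-\sqrt{1-\epsilon})^2\le2n\epsilon^{\alpha+2}/K.\tag{S3}
$$
Lemma S1 applies with $\epsilon=cn^{-1/(\alpha+D)}$. This proves both parts of the theorem when $sD\ge p$. From now on, assume $sD<p$.

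### S5.3 Proof of part (i)

Tile $[0,h_*]^p$ by dyadic *boxes* of side $h$. Rescale a box so that its core is $[0,1]^p$, and compute norms on the rescaled box. Call $\theta$ *admissible* if $1/2\le f\le3/2$ and
$$
\|q\|_{\beta_1}\le c_0h^{\beta_1},\qquad\|\mu\|_{\beta_2}\le c_0h^{\beta_2}.
$$
For a small constant $c_0\le1/4$, multiplying admissible functions by the cutoffs and summing over the boxes produces $q$ and $\mu$ that satisfy Assumptions 2 and 5H.

Take $h\asymp\epsilon^{1/s}$ with $c_0^2h^s\ge\epsilon$. We place at most one cell in the core of each box, so that the cells of each group project into the core of one $h_0$-cube, with
$$
K\asymp\epsilon^{-u/\gamma},\qquad KR\asymp h^{-p}.\tag{S4}
$$

- If $h\le h_0/4$, use the cores of all boxes lying above the core of an $h_0$-cube.
- Otherwise, enlarge $h$ by a bounded factor so that $h_0\le h/4$. The core of each $h$-cube in $\mathbb R^u$ consists of $(h/2h_0)^u$ cubes of side $h_0$. Share the $(h_*/h)^{p-u}$ boxes above it equally among these cubes. In each box, use one point of its core that projects to the center of the assigned cube. The sharing is possible for small $\epsilon$, because both counts are powers of two and $h^ph_0^{-u}\to0$.

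Let $q_0=c_0h^{\beta_1}$, $\mu_0=\epsilon/q_0$ and $\mu_1=\mu_0(1-q_0^2)$. Under $\nu_\sigma$, take $\theta=(1,\zeta q_0,-\sigma\zeta\mu_0)$ with $\zeta$ a uniform sign. Each factor of $F_\sigma$ equals
$$
1+\zeta(a_iq_0-\sigma y_i\mu_1)\ge\tfrac12.
$$
Let $\bar F_\sigma$ be the average of $F_\sigma$ over $\zeta$. Under the Poisson law $e^{-\lambda}\Gamma$, with $j$ the number of points,
$$
\mathbb E\big[2^j\bar F_\sigma\bar F_{\sigma'}\big]=e^\lambda\cosh\{2\lambda(q_0^2+\sigma\sigma'\mu_1^2)\}.
$$
For $\lambda\le1$ it follows that
$$
d_H^2\le\mathbb E\big[2^j(\bar F_+-\bar F_-)^2\big]=4e^\lambda\sinh(2\lambda q_0^2)\sinh(2\lambda\mu_1^2)\le C\lambda^2\epsilon^2.
$$
By (S4), $Rd_H^2\le Cn^2\epsilon^{2\alpha+D+p/s}=C(n\epsilon^{\alpha+\rho_0})^2$. Take $\epsilon=cn^{-1/(\alpha+\rho_0)}$ with $c$ small. Then $\lambda\asymp\epsilon^{p/s-\rho_0}\to0$, and Lemma S1 applies. ∎

### S5.4 Proof of part (ii)

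We randomize the covariate density so as to match likelihoods up to a fixed order. This idea is used by Aronow and Lopatto (2026) for variance estimation, and Hou and Li (2026) prove the corresponding bound for the CATE at a point. The argument below is self-contained.

Fix $\rho'\in(D,\rho)$ and put
$$
\iota=\rho-\rho',\qquad\epsilon=n^{-1/(\alpha+\rho')},\qquad t=\epsilon^{(\rho'-D)/p}.
$$
Since $\gamma\rho\ge p$, we can choose a dyadic $h\asymp\epsilon^{\rho/p}$ with $h\le h_0/4$. Use the first arrangement of Section S5.3, so that each cell is a core, rescaled to $[0,1]^p$. By (S4) and the identity $\rho(s+b)=p+bD$,
$$
\lambda\asymp\epsilon^\iota,\qquad\epsilon t^{-b}h^{-s}\asymp\epsilon^{b\iota/p},\qquad R\lambda^2\epsilon^2t^p\asymp\epsilon^\iota.\tag{S5}
$$

Fix large integers $k$ and $m$. Constants may now depend on $k,m,\rho'$, and $n$ is large. Call a configuration of $j\le k$ points *bad* if
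$$
\prod_{l\ne i}|z_i-z_l|<(2\sqrt p)^kt\quad\text{for some }i.
$$
No configuration with $j\le1$ is bad. For any fixed $p'\in(0,p)$, we have $\sup_z\int_{[0,1]^p}|z-z'|^{-p'}dz'<\infty$. By Markov's inequality, the bad configurations of each size have uniform probability $O(t^{p'})$.

**Lemma S2.** *Let $\beta\in\{\beta_1,\beta_2\}$ and $i\le j\le k$. There is a function*
$$
\ell_i^\beta(z;z_1,\dots,z_j)=\sum_rc_r\,\psi_r(z)\prod_{l\le j}\varphi_{rl}(z_l),
$$
*with $\|\psi_r\|_\beta\le1$, $|\varphi_{rl}|\le1$ and $\sum_r|c_r|\le Ct^{-(\beta\wedge1)}\log^k(1/t)$, whose value at each $z=z_l$ lies in $[0,1]$. Unless the configuration is bad, this value is $\mathbf 1\{l=i\}$.*

*Proof.* Let $\chi$ be a fixed smooth compactly supported function and let $0<d\le1$. Periodize $\chi(\cdot/d)$ with a large fixed period $T$. On a fixed bounded set, $\chi(\cdot/d)$ then equals a Fourier series with coefficients $c_\xi=T^{-p}d^p\hat\chi(d\xi)$. These satisfy $\sum_\xi|c_\xi|(1+|\xi|)^\beta\le Cd^{-\beta}$, and also $\sum_\xi|c_\xi|\le C$. The addition formulas for sine and cosine turn $\chi((z-z')/d)$ into a series of products of a function of $z$ and a function of $z'$.

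For $\beta\le1$, take $\ell_i^\beta=\chi((z-z_i)/t)$, where $0\le\chi\le1$, $\chi(0)=1$ and $\chi$ vanishes outside the open unit ball. If the configuration is not bad, all distances $|z_i-z_l|$ are at least $t$, which gives the claim.

For $\beta>1$, take a smooth $\chi\ge0$, supported in $\{\sqrt p/2\le|v|\le2\sqrt p\}$, with $\sum_{d\ge0}\chi(2^dv)=1$ for $0<|v|\le\sqrt p$. Put
$$
\ell_i^\beta=\sum_{(d_l)}\ \prod_{l\ne i}\chi\big(2^{d_l}(z_i-z_l)\big)\frac{(z-z_l)^\top(z_i-z_l)}{|z_i-z_l|^2},
$$
where the sum is over nonnegative integers with $\prod_l2^{d_l}\le1/t$.

Each factor equals $2^{d_l}(z-z_l)^\top\tilde\chi(2^{d_l}(z_i-z_l))$, where $\tilde\chi(v)=\chi(v)v/|v|^2$ is smooth and compactly supported. Each product therefore has an expansion of the required form with coefficient sum at most $C/t$. There are at most $C\log^k(1/t)$ products.

The function vanishes at $z_l$ for $l\ne i$. At $z_i$ it is a partial sum of a partition of unity. Every nonzero term of the full sum has $2^{d_l}\le2\sqrt p/|z_i-z_l|$, so none is omitted unless the configuration is bad. ∎

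Put $\delta=c_0/m$. A *step* from $\theta$ multiplies $f$ by a function with values in $[1-\delta,1+\delta]$, and changes $q$ and $\mu$ by at most $\delta h^{\beta_1}$ and $\delta h^{\beta_2}$ in their norms. All parameters within $m$ steps of $\theta_0=(1,0,0)$ are admissible.

**Lemma S3.** *For every admissible $\theta$ there is a countably supported signed measure $\Xi(\theta,\cdot)$ on parameters one step from $\theta$, of total variation at most $\kappa=C\epsilon t^{-b}h^{-s}\log^{2k}(1/t)$, such that*
$$
\Big|F_+(\theta;\omega)+\int F_+(\theta';\omega)\,\Xi(\theta,d\theta')-F_-(\theta;\omega)\Big|\le C\epsilon\,\mathbf 1\{\omega\text{ is bad}\}
$$
*for all configurations of at most $k$ points.*

*Proof.* **Step 1: a differential identity.** For scalars $q,\mu$ and $a,y\in\{-1,1\}$, let $P_\sigma=(1+aq)\{1+y(\mu+a\sigma\epsilon)\}$. Direct calculation gives
$$
P_-=P_+-2\epsilon\big\{(1-q^2)\,\partial_q\partial_\mu+q\,\partial_\mu\big\}P_+.
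$$
Let $\mathsf D^q[\psi]$ and $\mathsf D^\mu[\psi]$ denote derivatives with respect to the functions $q$ and $\mu$ in the direction $\psi$. For a configuration of $j$ points, $1\le j\le k$, put
$$
T(\omega)=\prod_{i\le j}\Big(1-2\epsilon\big\{(1-q(z_i)^2)\,\mathsf D^q[\ell_i^{\beta_1}]\,\mathsf D^\mu[\ell_i^{\beta_2}]+q(z_i)\,\mathsf D^\mu[\ell_i^{\beta_2}]\big\}\Big)F_+(\theta;\omega)-F_+(\theta;\omega).
$$
The derivatives act on $F_+$ only, and not on the coefficients.

If $\omega$ is not bad, the $i$th operator acts only on the $i$th factor of $F_+$, so $T=F_--F_+$. In all cases $T$ and $F_--F_+$ are $O(\epsilon)$, because the values $\ell_i^\beta(z_l)$ are bounded. Hence
$$
|T-(F_--F_+)|\le C\epsilon\,\mathbf 1\{\omega\text{ is bad}\}.
$$
This remains true when $T$ is averaged over permutations of the points.

**Step 2: expansion.** Expand the product and insert the series of Lemma S2. The averaged $T$ becomes an absolutely convergent combination of terms
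$$
\Big\{\sum_{\varsigma}\prod_{l\le j}\varphi_l(z_{\varsigma(l)})\Big\}\prod_i\mathsf D^q[\psi_i]\prod_{i'}\mathsf D^\mu[\psi'_{i'}]\,F_+(\theta;\omega).\tag{S6}
$$
Here $\varsigma$ runs over permutations, $|\varphi_l|\le1$, $\|\psi_i\|_{\beta_1}\le h^{\beta_1}$, $\|\psi'_{i'}\|_{\beta_2}\le h^{\beta_2}$, and there are at most $j$ derivatives of each kind. The functions and coefficients do not depend on $\omega$.

The nonidentity part of each operator factor has coefficient sum $O\{\epsilon t^{-b}h^{-s}\log^{2k}(1/t)\}$, which tends to zero by (S5). The whole expansion therefore has coefficient sum of the same order.

**Step 3: finite differences.** For a term (S6), introduce real variables $x=(x_0,\dots,x_j,(x_i'),(x''_{i'}))$ and put
$$
\theta(x)=\Big(f\cdot\big(1+x_0+\textstyle\sum_lx_l\varphi_l\big),\ \ q+\sum_ix_i'\psi_i,\ \ \mu+\sum_{i'}x''_{i'}\psi'_{i'}\Big).
$$
If $\omega$ has $j'\le k$ points, then $F_+(\theta(x);\omega)$ is a polynomial of degree at most $3k$. At $x_0=-1$ it is homogeneous of degree $j'$ in $(x_1,\dots,x_j)$. Differentiate once in every variable except $x_0$, and evaluate at $x_0=-1$ with the other variables zero. The result is (S6) if $j'=j$, and zero otherwise.

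Every linear functional on this finite-dimensional space of polynomials is a finite combination of evaluations at points with $\|x\|_\infty\le\delta/(k+1)$. For our functional, the sum of the absolute coefficients is bounded in terms of $k$ and $\delta$. At such points, $\theta(x)$ is one step from $\theta$. Summing these evaluations over all terms and over $j=1,\dots,k$ defines $\Xi(\theta,\cdot)$. ∎

It remains to turn the signed measures into priors. Let $\tilde\nu_0$ be the point mass at $\theta_0$, and let $\tilde\nu_{i+1}=\int|\Xi|(\theta,\cdot)\,\tilde\nu_i(d\theta)$ for $i<m$. Then $\tilde\nu_i$ has mass at most $\kappa^i$. Put
$$
\tilde\nu_-=\sum_{i=0}^m\tilde\nu_i,\qquad\tilde\nu_+=\tilde\nu_-+\sum_{i<m}\int\Xi(\theta,\cdot)\,\tilde\nu_i(d\theta).
$$
The $i$th signed term is dominated in absolute value by $\tilde\nu_{i+1}$. So both measures are positive and dominate $\tilde\nu_0$. They are supported on admissible parameters and have mass at most 4.

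Let $G_\pm=\int F_\pm\,d\tilde\nu_\pm$. On configurations of $j$ points, $2^{-j}\le G_\pm\le4\cdot6^j$. For $j\le k$, integrating Lemma S3 against $\sum_{i<m}\tilde\nu_i$ gives
$$
|G_+-G_-|\le C\epsilon\,\mathbf 1\{\omega\text{ is bad}\}+C\kappa^m.
$$

Let $\nu_\pm$ be the probability measures proportional to $e^{\lambda\int f}\tilde\nu_\pm(d\theta)$. Then $Q_\pm$ has $\Gamma$-density proportional to $G_\pm$. Since $\int G_-\,d\Gamma\ge1$, normalization increases the $L^2(\Gamma)$ distance between $\sqrt{G_+}$ and $\sqrt{G_-}$ by at most a factor of two. Hence
$$
d_H^2\le4\int\big(\sqrt{G_+}-\sqrt{G_-}\big)^2d\Gamma\le C\big(\lambda^2\epsilon^2t^{p'}+\kappa^{2m}+\lambda^{k+1}\big).
$$

By (S5), $\kappa$ and $\lambda$ are eventually bounded by positive powers of $\epsilon$ that do not depend on $k$ or $m$, while $R\le C\epsilon^{-\rho}$. Taking $k,m$ large and $p'$ close to $p$ gives $Rd_H^2\to0$. Lemma S1 yields $\mathfrak M_n(\mathcal P_H)\ge cn^{-(1+\alpha)/(\alpha+\rho')}$ for large $n$. Since $\rho'$ can be arbitrarily close to $\rho$, part (ii) follows. ∎

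## S6. Proof of Theorem 4

**Upper bound.** By Lemma 2,
$$
N_{u,\epsilon}\le C\big\{\epsilon^{-D}+\min(p\epsilon^{-2},\epsilon^{-2-2/\gamma_1})\log^2(np)\big\}.
$$
Inequality (S2) also holds under Assumption 5K, and its sum is again geometric. The expected regret is therefore at most
$$
C\epsilon_0^{1+\alpha}+\frac{C\epsilon_0}n\big\{\epsilon_0^{-D}+\min(p\epsilon_0^{-2},\epsilon_0^{-2-2/\gamma_1})\log^2(np)\big\}+\frac{10}n.
$$
Take $\epsilon_0\asymp r_n$ for the first claim and $\epsilon_0\asymp n^{-1/(\alpha+D)}$ for the second.

**Lower bound.** The construction of Section S5.2 has $q=\mu=0$. Carrying it out in $\mathbb R^u$ and embedding it in $\mathbb R^p$ gives the first term of $r_n$, with constants free of $p$.

For the second term, take as cells the first $K=\min(p,\lfloor c\epsilon^{-2/\gamma_1}\rfloor)$ coordinate vectors, with $R=1$ and $\theta=(1,0,0)$. Let
$$
\tau(x)=g\Big(K^{-1/2}\sum_{j\le K}\sigma_jx_j\Big).
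$$
If $\gamma\le1$, let $g(v)$ be $\epsilon\sqrt Kv$ clipped to $[-\epsilon,\epsilon]$. If $\gamma>1$, let $g(v)$ be $\epsilon\sqrt Kv$ times a fixed smooth compactly supported function equal to one on $[-1,1]$. In both cases $\|g\|_\gamma\le C\epsilon K^{\gamma_1/2}\le1$ for small $c$. So $\tau\in\mathcal F_1\subset\mathcal F_u$, $\tau(0)=0$, and $\tau=\sigma_j\epsilon$ on the $j$th cell.

By (S3), Lemma S1 applies when $\epsilon$ is a small multiple of $\min\{(p/n)^{1/(\alpha+2)},n^{-1/(\alpha+2+2/\gamma_1)}\}$. ∎

## S7. Proof of Proposition 1

Only $O(\log^pn)$ cubes meet $\mathcal X$. By the Hoeffding and Chernoff inequalities, the following two statements hold with probability at least $1-Cn^{-2}$ under every law.

1. In each heavy cube, the sample means of $\mathbf 1\{A=a\}$ and $Y\mathbf 1\{A=a\}$, $a=\pm1$, are within $n^{-1/8}$ of their expectations given the cube.
2. Every cube of mass at least $2n^{-1/2}$ is heavy. Hence the non-heavy cubes have total mass $O(n^{-1/2}\log^pn)$.

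**The rate.** Let $P\in\mathcal P_H$. For $x$ in a cube $S$ of positive mass,
$$
\mathbb E[Y\mid A=a,X\in S]=\mathbb E[\mu\mid S]+\frac{\operatorname{Cov}\{\pi(a,X),\mu(X)\mid S\}}{\Pr(A=a\mid S)}+a\tau(x)+O(h_n^{\gamma_1}).
$$
The covariance is $O(h_n^b)$. On heavy cubes, statement 1 therefore gives
$$
|\tilde\tau-\tau|\le C(h_n^b+h_n^{\gamma_1}+n^{-1/8})\le1/\log\log n
$$
for large $n$, uniformly over $\mathcal P_H$. The safeguard interval then contains $\tau(x)$, so $|\hat\tau^\dagger-\tau|\le|\hat\tau-\tau|$ everywhere. Thus (S2) also bounds the regret of $\hat\tau^\dagger$, and the proof of Theorem 2 applies.

**Consistency.** Now assume only Assumption 1 and $0<\pi(+1,X)<1$ almost surely. By the Borel–Cantelli lemma, statements 1 and 2 hold for all large $n$ almost surely. By martingale convergence, the conditional expectations in statement 1 converge $P_X$-almost everywhere to $\pi(a,x)>0$ and $\pi(a,x)\{\mu(x)+a\tau(x)\}$.

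Hence, almost surely, $(\tilde\tau-\tau)\mathbf 1\{\text{heavy}\}\to0$ $P_X$-almost everywhere. The non-heavy mass and the width of the safeguard interval both tend to zero, so $\hat\tau^\dagger\to\tau$ in $P_X$-measure. By (1),
$$
\mathcal R(\hat\tau^\dagger)-\mathcal R^*\le2\int\min(1,|\hat\tau^\dagger-\tau|)\,dP_X\to0\quad\text{almost surely.}\qquad∎
$$
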